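\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle_F}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\se}{\widehat{\operatorname{se}}}
\newcommand{\Ou}{\mathcal O_{\Theta,\mathcal P}}
\newcommand{\ou}{o_{\Theta,\mathcal P}}
\newcommand{\asy}{\asymp_{\Theta,\mathcal P}}
\newcommand{\Gpre}{\hat\Gamma_{\rm pre}}
\newcommand{\Upre}{\hat U_{\rm pre}}
\newcommand{\GLS}{\hat\Gamma_{\rm LS}}
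\newcommand{\ULS}{\hat U_{\rm LS}}

\begin{document}

\title{\bf A Short Proof of the Validity of Robust Inference\\ in Panels with Interactive Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Armstrong, Weidner and Zeleneev showed that a debiased estimator in a panel regression with interactive fixed effects converges at rate $\min\{N,T\}$, and that its bias-aware confidence interval (CI) is valid however weak the factors are. We give a short, self-contained proof of this theorem, with the same estimator and constants and a subset of the assumptions. The key nuclear norm bound is read off from an exact identity for the error of principal components. The least squares step is controlled by the debiasing weights themselves, so neither a separate convergence theorem nor a separate non-collinearity condition is needed. The identity also gives their strong factor theorem, and proves their conjecture that only the weak factors need to be counted in the bias bound.
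\end{abstract}

\section{Introduction}

This paper concerns inference on the coefficient $\beta$ in the panel regression
\begin{align}\label{model}
  Y_{it}=X_{it}\beta+\sum_{k=1}^K Z_{k,it}\delta_k+\Gamma_{it}+U_{it},
  \qquad
  \Gamma_{it}=\sum_{r=1}^R\lambda_{ir}f_{tr},
\end{align}
with many units $i=1,\ldots,N$ and many periods $t=1,\ldots,T$. The researcher sees $Y_{it}$, $X_{it}$ and the controls $Z_{k,it}$. The noise $U_{it}$ is exogenous, while the interactive fixed effects $\Gamma_{it}$ may depend on the regressors in any way.

The least squares (LS) theory of \citet{bai2009} requires factors that are strong enough to be separated from the noise. \citet{awz2025}, henceforth AWZ, remove this requirement.\footnote{All numbering and comparisons refer to the May 2025 version of AWZ. Some recent papers cite a 2026 version, which we have not seen.} Their main result, Theorem 4, says that a debiased estimator has error of order $1/\min\{N,T\}$ and that an explicit CI has correct coverage, both uniformly over factor strength. Its main input is their Theorem 2, a computable nuclear norm bound on the error of a preliminary estimate of $\Gamma$. The proofs use nine lemmas and a convergence theorem of \citet{mw2015}.

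We prove these results from three short lemmas and textbook facts. Two observations account for most of the saving.

The first is an identity. Let $\hat\Gamma=(\Gamma+E)Q$ be the principal components fit to a noisy version $\Gamma+E$ of $\Gamma$, where $Q$ projects on the $R$ leading right singular vectors, and let $\hat E=\Gamma+E-\hat\Gamma$ be the residual. If $P_\lambda$ projects on the true loadings and $M_\lambda=I-P_\lambda$, then
\begin{align}\label{identity}
  \hat\Gamma-\Gamma-P_\lambda E\;=\;M_\lambda EQ-P_\lambda\hat E .
\end{align}
Each term on the right has rank at most $R$ and spectral norm at most that of $E$. This gives the constant $2R$ on which the CI is built.

The second is that the debiasing weights form a dual basis to the regressors. They therefore define a linear map that leaves the regressors unchanged and nearly annihilates every matrix of bounded rank. This one map shows both that the LS fit is accurate and that debiasing improves on it.

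The identity also shows what changes when some factors are strong: each such factor removes, asymptotically, one dimension from each term on the right of \eqref{identity}. We use this to recover AWZ's strong factor result (their Theorem 5) and to prove the conjecture in their Remark 4.1.

\bigskip
{\noindent\bf Related literature}

\noindent
The procedure, the assumptions and the idea of centering the preliminary estimate at $\Gamma+P_\lambda U$ are due to AWZ, whose debiasing step follows \citet{jm2014}. We also keep three of their arguments, and prove them in full below: the comparison of the optimal weights with oracle weights, the use of Weyl's inequality to estimate the spectral norm of $U$, and the variance bound that disposes of $P_\lambda U$. Comparing the LS objective at the estimate and at the truth is standard, as in \citet{bai2009} and \citet{mw2015}.

The closest precedent for \eqref{identity} that we know is \citet{lhz2021}. They split the error of a truncated singular value decomposition along the \emph{estimated} singular space and obtain Schatten norm bounds that need no spectral gap. Their Theorem 1 implies the deterministic bound on $\hat\Gamma-\Gamma$ with constant $3R$. Splitting along the \emph{true} loadings isolates the term $P_\lambda E$, which is what the constant $2R$ requires. Our treatment of strong factors combines \eqref{identity} with a subspace perturbation bound of the kind found in \citet{wedin1972} and \citet{lhz2021}.

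Among later papers, \citet{freeman2026} studies the local power of bias-aware CIs, including versions in which only some factors are declared weak. \citet{alexopoulos2026} adapts the method to treatment effects, taking the nuclear norm bound as an assumption, and \citet{cf2026} propose a different estimator for factors above a detection threshold. We are not aware of another proof of AWZ's theorem, or of an earlier proof of their conjecture.

\bigskip
Section \ref{sec:construction} recalls the estimator and the CI. Section \ref{sec:results} states the results and compares the two proofs. All proofs are in Appendix \ref{sec:proofs}.

\section{Construction of the estimate and confidence interval}\label{sec:construction}

\subsection{Setup}

Put $W_0=X$, $W_k=Z_k$ and $\gamma=(\beta,\delta')'$. In terms of $N\times T$ matrices, \eqref{model} reads
\begin{align*}
  Y=W\cdot\gamma+\Gamma+U,\qquad W\cdot\gamma=\sum_{k=0}^K\gamma_kW_k,\qquad \Gamma=\lambda f'.
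\end{align*}
The integers $K\ge0$ and $R\ge1$ are fixed. The matrices $\lambda$ and $f$ have $R$ columns but need not have full rank, so $R$ is only an upper bound on the number of factors. We write $P_\lambda$ for the orthogonal projection on the column space of $\lambda$ and $M_\lambda=I-P_\lambda$, and define $P_f$ and $M_f$ likewise.

A matrix $B$ has singular values $s_1(B)\ge s_2(B)\ge\cdots$, nuclear norm $\norm{B}_*=\sum_rs_r(B)$ and Frobenius norm $\norm{B}_F$, with associated inner product $\ip{\cdot}{\cdot}$. Throughout,
\begin{align*}
  m=\min\{N,T\},\qquad \rho=\max\{\sqrt N,\sqrt T\},\qquad\text{so that}\qquad NT=m\rho^2 .
\end{align*}

\subsection{Implementation}

The procedure is AWZ's Algorithm 3.1, with the Lindeberg constraint on the weights that their theorems impose.

\begin{definition}\label{def:weights}
Let $b=2R(\sqrt N+\sqrt T)$ and $c=c_{N,T}>0$. For $k=0,\ldots,K$, the weight matrix $A_k$ minimizes $\norm{B}_F^2+b^2s_1(B)^2$ over $B\in\mathbb R^{N\times T}$ subject to
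\begin{align*}
  \ip{B}{W_j}=\mathbf 1\{j=k\}\quad (j=0,\ldots,K),
  \qquad \max_{i,t}B_{it}^2\le c\,\norm{B}_F^2 .
\end{align*}
We write $A=A_0$.
\end{definition}

The constraint set is closed, so a minimizer exists whenever it is nonempty. We take $A_k$ to be a measurable function of $W$, equal to zero if the set is empty.

\begin{algorithm}\label{alg}\mbox{}
\begin{description}
\item[Input] The data $Y,W$, the bound $R$, a level $\alpha\in(0,1)$, and constants $c>0$ and $\varepsilon>0$.
\item[Output] An estimate of $\beta$ and a CI.
\end{description}
\begin{enumerate}
\item Let $(\hat\gamma_{\rm LS},\GLS)$ minimize $\norm{Y-W\cdot g-G}_F$ over $g\in\mathbb R^{K+1}$ and $\rank(G)\le R$. Call the residual matrix $\ULS$.
\item Set $\hat\gamma_{{\rm pre},k}=\ip{A_k}{Y-\GLS}$ for $k=0,\ldots,K$.
\item Let $\Gpre$ minimize $\norm{Y-W\cdot\hat\gamma_{\rm pre}-G}_F$ over $\rank(G)\le R$. Call the residual matrix $\Upre$.
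\item Report $\hat\beta=\ip{A}{Y-\Gpre}$ and ${\rm CI}(R)$, where
\begin{align*}
  {\rm CI}(r)=\hat\beta\pm\Big[2r(1+\varepsilon)\,s_1(\Upre)\,s_1(A)+z_{1-\alpha/2}\,\se\Big],
  \qquad \se^2=\sum_{i,t}A_{it}^2\hat U_{it}^2 ,
\end{align*}
$z_{1-\alpha/2}$ is the standard normal quantile, and $\hat U$ is either $\ULS$ or $\Upre$.
\end{enumerate}
\end{algorithm}

AWZ compute the standard error from $\Upre$ in their algorithm and from $\ULS$ in their Theorem 4. Our results cover both choices.

\section{Asymptotic results}\label{sec:results}

Let $N,T\to\infty$ along a sequence, with no restriction on $N/T$. The parameter $\gamma$ ranges over a set $\Theta$, and the law $P$ of $(W,\Gamma,U)$ over a set $\mathcal P$. Both sets may change along the sequence. The symbols $\Ou$ and $\ou$ denote $O_p$ and $o_p$ uniformly over $\Theta\times\mathcal P$, and $x\asy y$ means that $x/y$ and $y/x$ are both $\Ou(1)$.

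\subsection{Primitive conditions and main results}

\begin{assumption}[Factor model]\label{ass:factor}
For every $P\in\mathcal P$ we have $\Gamma=\lambda f'$ almost surely, with $\lambda$ of size $N\times R$ and $f$ of size $T\times R$. Moreover:
\begin{enumerate}[(i)]
\item $s_1(U)\asy\rho$;
\item $s_{2R+1}(U)/s_1(U)=1+\ou(1)$;
\item $\ip{B}{U}=\Ou(\norm{B}_F)$ for every sequence of matrices $B$ that are functions of $W$.
\end{enumerate}
\end{assumption}

These conditions are contained in parts (ii), (iv) and (v) of AWZ's Assumption 2. We do not use the rest of that assumption, and in particular not its generalized non-collinearity condition (i). The next condition is their Assumption 3, imposed on each regressor as in their theorems.

\begin{assumption}\label{ass:X}
We can write $X=Z\cdot\pi+H+V$, with $\pi=\pi_P$ uniformly bounded and with random matrices $H$ and $V$ such that, for $k=1,\ldots,K$:
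\begin{enumerate}[(i)]
\item $\norm{V}_F\asy\sqrt{NT}$ and $s_1(V)=\Ou(\rho)$;
\item $\norm{H}_F$ and $\ip{H}{V}$ are $\Ou(\sqrt{NT})$;
\item $\norm{Z_k}_F$ and $\ip{Z_k}{V}$ are $\Ou(\sqrt{NT})$;
\item $(\mathbf Z'\mathbf Z)^{-1}=\Ou(1/(NT))$, where $\mathbf Z=[{\rm vec}(Z_1),\ldots,{\rm vec}(Z_K)]$;
\item $\max_{i,t}V_{it}^2=\ou(cNT)$ and $\max_{i,t}Z_{k,it}^2=\ou(c(NT)^2)$.
\end{enumerate}
The same is true when $X$ trades places with any one of the $Z_k$.
\end{assumption}

Our first statement contains AWZ's Theorems 2 and 3.

\begin{theorem}\label{thm:bound}
Under Assumptions \ref{ass:factor} and \ref{ass:X}, $s_1(\Upre)\asy\rho$ and
\begin{enumerate}[(i)]
\item $\norm{\Gpre-\Gamma-P_\lambda U}_*\le(2R+\ou(1))\,s_1(\Upre)$;
\item $\norm{\Gpre-\Gamma}_*\le(3R+\ou(1))\,s_1(\Upre)$;
\item $\hat\beta-\beta=\Ou(1/\min\{N,T\})$.
\end{enumerate}
\end{theorem}

Coverage requires a normal approximation, for which we use AWZ's Assumption 4.

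\begin{assumption}\label{ass:U}
Given $(W,\Gamma)$, the $U_{it}$ are independent with mean zero, variance greater than $\underline\sigma^2$ and fourth moment less than $1/\eta$. The constants $\underline\sigma,\eta>0$ do not depend on $P$, $N$ or $T$.
\end{assumption}

The main result, AWZ's Theorem 4, is the following.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:factor}(i)--(ii), \ref{ass:X} and \ref{ass:U} hold, and let $c_{N,T}\max\{N,T\}\to0$. Then $\hat\beta-\beta=\Ou(1/\min\{N,T\})$ and, for every fixed $\varepsilon>0$,
\begin{align}\label{coverage}
  \liminf\ \inf_{\gamma\in\Theta,\,P\in\mathcal P}\ \pr_{\gamma,P}\big(\beta\in{\rm CI}(R)\big)\ge1-\alpha .
\end{align}
\end{theorem}

\subsection{Strong factor case}

Now write $R=R_s+R_w$ with fixed $R_s\ge1$, and suppose that the $R_s$ leading factors dominate the noise. Nothing is assumed about the other $R_w$ factors. Let $P_s$ and $Q_s$ project on the $R_s$ leading left and right singular vectors of $\Gamma$, in a singular value decomposition chosen as a measurable function of $\Gamma$. The next result is not needed for Theorem \ref{thm:main}.

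\begin{theorem}\label{thm:strong}
Add to the hypotheses of Theorem \ref{thm:main} that $s_1(U)/s_{R_s}(\Gamma)=\ou(1)$. Then
\begin{align}\label{strongbound}
  \norm{\Gpre-\Gamma-P_\lambda U-M_\lambda UQ_s}_*\le(2R_w+\ou(1))\,s_1(\Upre).
\end{align}
If $R_w\ge1$, then \eqref{coverage} holds with ${\rm CI}(R_w)$ in place of ${\rm CI}(R)$. If $R_w=0$, the same is true provided that $N/T$ is bounded away from zero and infinity.
\end{theorem}

The coverage statement for $R_w\ge1$ is the conjecture in AWZ's Remark 4.1. It multiplies the bias allowance by $R_w/R$, and it is the guarantee needed for the intervals labelled $R_w=1$ in their empirical illustration.

\begin{remark}
The case $R_w=0$ gives AWZ's Theorem 5. With probability approaching one, $\Gamma$ then has rank $R$, so $P_\lambda=P_s$ and $P_f=Q_s$. Their centering $\Gamma+M_\lambda UP_f+P_\lambda UM_f$ thus differs from ours by $P_sUQ_s$. In the singular vector bases of $\Gamma$, this matrix has at most $R^2$ nonzero entries. Each has bounded second moment by Assumption \ref{ass:U}, so its nuclear norm is $\Ou(1)$.
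\end{remark}

\subsection{Comparison to the original proof}

The two proofs of Theorem \ref{thm:main} treat the weights in essentially the same way. They differ in the three remaining steps.

For the nuclear norm bound, AWZ's Lemma 8 compares the objective function at $\hat\Gamma$ and at a second rank $R$ matrix, converts the resulting quadratic inequality between norms, and closes it with a positive semidefinite ordering. The identity \eqref{identity} replaces this argument. It also replaces the second order expansion and the rank characterization (their Lemma 16) used for strong factors.

For the first two steps of the algorithm, AWZ take a rate for $\hat\gamma_{\rm LS}$ from Theorem 4.1 of \citet{mw2015}, and pass from it to rates for $\GLS$, $\hat\gamma_{\rm pre}$ and $\ULS$ (their Lemmas 9, 10 and 12). That theorem is the reason for their non-collinearity condition.\footnote{Their Appendix A.7 verifies this condition from the decomposition of $X$ when $K=0$, and under a further condition when $K\ge1$.} Our Lemma \ref{lem:first} gets what is needed directly from the weights.

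For the standard error, AWZ's Lemmas 13--15 expand a ratio of sums of squares and then verify a Lindeberg condition. Since $\se$ is a seminorm of the residual matrix, the triangle inequality lets us replace residuals by errors. One fourth moment bound then gives both consistency and normality.

\appendix

\section{Proofs}\label{sec:proofs}

Section \ref{sec:lemmas} proves three lemmas, and Sections \ref{sec:pf1}--\ref{sec:pf3} deduce the theorems. Besides the Chebyshev and Cauchy--Schwarz inequalities, we use only the following facts. The first three are in \citet{hj2013}, and the last is in \citet[Section XVI.5]{feller1971}.
\begin{itemize}
\item \emph{Norms.} $|\ip{B}{G}|\le s_1(B)\norm{G}_*$ and $\norm{BG}_*\le s_1(B)\norm{G}_*$. If $\rank(G)\le r$, then $s_1(G)\le\norm{G}_F\le\norm{G}_*\le\sqrt r\,\norm{G}_F\le r\,s_1(G)$.
\item \emph{Weyl.} $s_{i+j-1}(B+G)\le s_i(B)+s_j(G)$.
\item \emph{Eckart--Young.} A minimizer of $\norm{B-G}_F$ over $\rank(G)\le R$ has the form $BQ$, where $Q$ projects on $R$ leading right singular vectors of $B$. In particular, $s_1(B-BQ)=s_{R+1}(B)$ and $(BQ)'(B-BQ)=0$.
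\item \emph{Berry--Esseen.} If the $\xi_j$ are independent with mean zero and $\sum_j\e\xi_j^2=1$, then the cdf of $\sum_j\xi_j$ differs from the standard normal cdf by at most an absolute constant times $\sum_j\e|\xi_j|^3$.
\end{itemize}

\noindent{\bf Notation} Each uniform statement in Section \ref{sec:results} holds if and only if its ordinary version holds along every sequence of points $(\gamma,P)\in\Theta\times\mathcal P$. We fix such a sequence and write $O_p$, $o_p$ and $\asymp_p$, and ``wpa1'' for ``with probability approaching one''.

\subsection{Auxiliary lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:identity}
Let $E$ be any $N\times T$ matrix, let $\hat\Gamma=(\Gamma+E)Q$ minimize $\norm{\Gamma+E-G}_F$ over $\rank(G)\le R$, and put $\hat E=\Gamma+E-\hat\Gamma$. Then the identity \eqref{identity} holds, and
\begin{align*}
  s_{2R+1}(E)\le s_1(\hat E)\le s_1(E),
  \qquad
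  \norm{\hat\Gamma-\Gamma-P_\lambda E}_*\le2R\,s_1(E).
\end{align*}
\end{lemma}

\begin{proof}
Since $M_\lambda\Gamma=0$, we have $M_\lambda(\hat\Gamma-\Gamma)=M_\lambda EQ$. By the definition of $\hat E$, we have $P_\lambda(\hat\Gamma-\Gamma)=P_\lambda E-P_\lambda\hat E$. Adding the two gives \eqref{identity}. The bounds on $s_1(\hat E)=s_{R+1}(\Gamma+E)$ are Weyl's inequality with $s_{R+1}(\Gamma)=0$. Hence $M_\lambda EQ$ and $P_\lambda\hat E$ each have rank at most $R$ and spectral norm at most $s_1(E)$.
\end{proof}

The next lemma condenses the oracle comparison in AWZ's Theorem 6 and Lemma 7.

\begin{lemma}\label{lem:weights}
Under Assumption \ref{ass:X}, the problems in Definition \ref{def:weights} are feasible wpa1, and $s_1(A_k)=O_p(1/(m\rho))$ for every $k$.
\end{lemma}

\begin{proof}
By symmetry we may take $k=0$. Let $\Xi=V-Z\cdot\varphi$ be the residual from regressing $V$ on $Z_1,\ldots,Z_K$, with $\Xi=V$ if $K=0$. Parts (iii) and (iv) of the assumption give $\varphi=O_p(1/\sqrt{NT})$ and $\norm{\Xi-V}_F=O_p(1)$. By (i) and (ii), therefore, $s_1(\Xi)=O_p(\rho)$, $\norm{\Xi}_F^2\asymp_pNT$ and
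\begin{align*}
  \ip{\Xi}{X}=\ip{\Xi}{H+V}=\norm{V}_F^2+O_p(\sqrt{NT})\asymp_pNT .
\end{align*}
By (v) and the bound on $\varphi$, $\max_{i,t}\Xi_{it}^2=o_p(cNT)$. So $B=\Xi/\ip{\Xi}{X}$ is feasible wpa1, and $s_1(B)=O_p(\rho/(NT))=O_p(1/(m\rho))$. Finally, $\norm{B}_F^2\le m\,s_1(B)^2\le b^2s_1(B)^2$, so the optimality of $A$ gives $s_1(A)^2\le2s_1(B)^2$.
\end{proof}

From now on we work on the event that all these problems are feasible, which depends only on $W$. We also fix
\begin{align*}
  E=Y-W\cdot\hat\gamma_{\rm pre}-\Gamma,
\end{align*}
so that Lemma \ref{lem:identity} applies with $\hat\Gamma=\Gpre$ and $\hat E=\Upre$.

\begin{lemma}\label{lem:first}
Under Assumptions \ref{ass:factor} and \ref{ass:X}, $\norm{\ULS-U}_F=O_p(\rho)$ and $\norm{E-U}_F=o_p(\rho)$.
\end{lemma}

\begin{proof}
Define the linear map $\Pi B=\sum_k\ip{A_k}{B}W_k$. By the constraints on the weights, $\Pi$ is the identity on the span of the regressors. Assumption \ref{ass:X} gives $\norm{W_k}_F=O_p(\sqrt m\,\rho)$, so by Lemma \ref{lem:weights}, for all $B$,
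\begin{align}\label{Pi}
  \norm{\Pi B}_F\le\kappa\sqrt{\frac{\rank(B)}{m}}\,\norm{B}_F,
  \qquad\text{where}\quad
  \kappa=\sqrt m\sum_ks_1(A_k)\norm{W_k}_F=O_p(1).
\end{align}

Let $D=\GLS-\Gamma$, which has rank at most $2R$, and let $S=U-\ULS$. Then $S-D=W\cdot(\hat\gamma_{\rm LS}-\gamma)$ is fixed by $\Pi$, that is, $D=S-\Pi S+\Pi D$. By \eqref{Pi},
\begin{align*}
  \norm{D}_F\le(1+\kappa)\norm{S}_F+\kappa\sqrt{2R/m}\,\norm{D}_F ,
\end{align*}
and since $m\to\infty$ we obtain $\norm{D}_F\le O_p(1)\norm{S}_F$.\footnote{This bound holds simultaneously for all candidates $(g,G)$ in step 1 of the algorithm. So wpa1 the LS objective has compact sublevel sets and attains its minimum.} LS fits at least as well as the true parameters, so $\norm{U-S}_F\le\norm{U}_F$. Expanding the square,
\begin{align*}
  \tfrac12\norm{S}_F^2\le\ip{U}{S-D}+\ip{U}{D}
  \le O_p(1)\norm{S-D}_F+\sqrt{2R}\,s_1(U)\norm{D}_F
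  \le O_p(\rho)\norm{S}_F .
\end{align*}
Here $\ip{U}{S-D}$ was bounded by applying Assumption \ref{ass:factor}(iii) to the $K+1$ elements of an orthonormal basis for the span of the regressors. Thus $\norm{S}_F$ and $\norm{D}_F$ are both $O_p(\rho)$.

Step 2 of the algorithm says that $W\cdot\hat\gamma_{\rm pre}=\Pi(Y-\GLS)=W\cdot\gamma+\Pi U-\Pi D$. Hence $E-U=\Pi D-\Pi U$. By \eqref{Pi}, $\norm{\Pi D}_F=O_p(\rho/\sqrt m)$. By Assumption \ref{ass:factor}(iii) and $\norm{A_k}_F\le\sqrt m\,s_1(A_k)$, we have $\norm{\Pi U}_F=O_p(\kappa)=O_p(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bound}}\label{sec:pf1}

By Lemma \ref{lem:first} and Weyl's inequality, corresponding singular values of $E$ and $U$ differ by $o_p(\rho)$. Under Assumption \ref{ass:factor}(i)--(ii), both $s_1(E)$ and $s_{2R+1}(E)$ therefore equal $(1+o_p(1))s_1(U)$. By Lemma \ref{lem:identity}, so does $s_1(\Upre)$, and in particular $s_1(\Upre)\asymp_p\rho$. The same lemma gives
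\begin{align*}
  \norm{\Gpre-\Gamma-P_\lambda U}_*\le2R\,s_1(E)+R\,s_1(E-U)=(2R+o_p(1))\,s_1(\Upre),
\end{align*}
which is (i). Adding $\norm{P_\lambda U}_*\le R\,s_1(U)$ gives (ii). For (iii), the constraints on $A$ imply
\begin{align}\label{error}
  \hat\beta-\beta=\ip{A}{U}-\ip{A}{\Gpre-\Gamma}.
\end{align}
Both terms are $O_p(\rho\,s_1(A))=O_p(1/m)$: the first by Assumption \ref{ass:factor}(iii) and $\norm{A}_F\le\rho\,s_1(A)$, and the second by (ii). \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf2}

The conditional variances of the $U_{it}$ are at most $\eta^{-1/2}$, so Chebyshev's inequality gives
\begin{align}\label{cheb}
  \ip{B}{U}=O_p(\norm{B}_F)\qquad\text{whenever $B$ is a function of $(W,\Gamma)$.}
\end{align}
Thus Assumption \ref{ass:factor}(iii) holds, and Theorem \ref{thm:bound} gives the rate.

\medskip\noindent\emph{Bias.} The CI does not depend on how $\Gamma$ is factorized, so we may take $\lambda$ to be a function of $\Gamma$. Since $\norm{P_\lambda A}_F\le\sqrt R\,s_1(A)$, \eqref{cheb} gives $\ip{A}{P_\lambda U}=\ip{P_\lambda A}{U}=O_p(s_1(A))$. Together with \eqref{error}, Theorem \ref{thm:bound}(i) and $s_1(\Upre)\asymp_p\rho\to\infty$, this yields
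\begin{align}\label{bias}
  |\hat\beta-\beta-\ip{A}{U}|\le(2R+o_p(1))\,s_1(\Upre)\,s_1(A).
\end{align}
Because $\varepsilon>0$, the right side is wpa1 at most the bias allowance in ${\rm CI}(R)$. It remains to show that $\ip{A}{U}/\se$ is asymptotically standard normal.

\medskip\noindent\emph{Noise.} Let $\tau^2=\sum_{i,t}A_{it}^2\,\e[U_{it}^2|W,\Gamma]\ge\underline\sigma^2\norm{A}_F^2$ and $\xi_{it}=A_{it}U_{it}/\tau$. Given $(W,\Gamma)$, the $\xi_{it}$ are independent with mean zero, their variances sum to one, and
\begin{align*}
  \sum_{i,t}\e[\xi_{it}^4|W,\Gamma]\le\frac{\norm{A}_F^2\max_{i,t}A_{it}^2}{\eta\,\tau^4}\le\frac{c}{\eta\,\underline\sigma^4}=:L\to0 .
\end{align*}
By Chebyshev's inequality, $\norm{\xi}_F^2=1+o_p(1)$. By Cauchy--Schwarz, the conditional third absolute moments sum to at most $\sqrt L$. As $L$ is nonrandom, Berry--Esseen shows that $\ip{A}{U}/\tau=\sum_{i,t}\xi_{it}$ converges in law to $N(0,1)$.

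Finally, $\norm{\hat U-U}_F=O_p(\rho)$ for either choice of residuals. For $\ULS$ this is Lemma \ref{lem:first}. For $\Upre$ it follows from $\Upre-U=(E-U)-(\Gpre-\Gamma)$, Lemma \ref{lem:first} and Theorem \ref{thm:bound}(ii). By the triangle inequality,
\begin{align*}
  \Big|\frac{\se}{\tau}-\norm{\xi}_F\Big|\le\frac{\max_{i,t}|A_{it}|}{\tau}\,\norm{\hat U-U}_F=O_p(\sqrt c\,\rho)=o_p(1).
\end{align*}
So $\se/\tau\to1$ in probability, and $\ip{A}{U}/\se$ converges in law to $N(0,1)$. \qed

\subsection{Proof of Theorem \ref{thm:strong}}\label{sec:pf3}

Write $\Gpre=(\Gamma+E)Q$ and $\Delta=\Gpre-\Gamma=E-\Upre$. Subtracting $M_\lambda EQ_s$ from both sides of \eqref{identity},
\begin{align}\label{identity2}
  \Delta-P_\lambda E-M_\lambda EQ_s=M_\lambda E(Q-Q_s)-P_\lambda\Upre .
\end{align}
We show that each term on the right has nuclear norm at most $(R_w+o_p(1))s_1(E)$.

We may assume $s_{R_s}(\Gamma)>0$, as this holds wpa1. The Moore--Penrose inverse $F$ of $\Gamma Q_s$ satisfies $F\Gamma=Q_s$, $F'\Gamma'=P_s$ and $s_1(F)=1/s_{R_s}(\Gamma)$. Since $s_1(\Delta)\le2s_1(E)$, we have $s_1(F)s_1(\Delta)=o_p(1)$. Now $\Gpre'\Upre=0$ and $\Gpre(I-Q)=0$, so
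\begin{align*}
  P_s\Upre=-F'\Delta'\Upre,\qquad Q_s(I-Q)=-F\Delta(I-Q).
\end{align*}
These matrices have rank at most $R$. Hence $\norm{P_s\Upre}_*=o_p(s_1(E))$ and $\norm{Q_s(I-Q)}_*=o_p(1)$.

The matrix $P_\lambda-P_s$ is a projection of rank at most $R_w$, so $\norm{P_\lambda\Upre}_*\le(R_w+o_p(1))s_1(E)$. For the other term, let
\begin{align*}
  J=Q_s-QQ_sQ=Q_s(I-Q)+(I-Q)Q_sQ,
\end{align*}
so that $\norm{J}_*=o_p(1)$. The matrix $Q-Q_s+J=Q(I-Q_s)Q$ is positive semidefinite, and its nuclear norm is thus its trace, $R_w+\Tr(J)$. It follows that $\norm{Q-Q_s}_*\le R_w+2\norm{J}_*=R_w+o_p(1)$, as required. Replacing $E$ by $U$ on the left of \eqref{identity2} costs at most $2R\,s_1(E-U)=o_p(\rho)$, and $s_1(E)=(1+o_p(1))s_1(\Upre)$. This proves \eqref{strongbound}.

For coverage, again take $\lambda$ to be a function of $\Gamma$. By \eqref{cheb},
\begin{align*}
  \ip{A}{P_\lambda U+M_\lambda UQ_s}=\ip{P_\lambda A+M_\lambda AQ_s}{U}=O_p(s_1(A)),
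\end{align*}
so \eqref{bias} holds with $R_w$ in place of $R$. If $R_w\ge1$, we conclude as in Section \ref{sec:pf2}. If $R_w=0$, the right side of \eqref{bias} is $o_p(1/m)$. In that case $1=\ip{A}{X}\le\norm{A}_F\norm{X}_F$ gives $1/\tau=O_p(\sqrt{NT})$, which is $O_p(m)$ when $N$ and $T$ are of the same order. Therefore $(\hat\beta-\beta)/\se=\ip{A}{U}/\se+o_p(1)$ converges in law to $N(0,1)$. \qed

\end{document}
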